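# Indexing by Digits: Carries, RoPE Resonance, and the Discrepancy of Heads with Additive Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models are often asked to fetch an item by its position, and that position is usually written in digits. Urrutia et al. (2026) measure the robustness of a RoPE attention head by its *discrepancy*, the gap between its top logits. They show that their one-plane head for the Index function has discrepancy at most $2\pi^2/n^2$ on $n$ positions. That head uses one token per number, and with such a vocabulary a few more planes remove most of the decay.

We study how far the rate can be improved when the offset has $r$ digits in base $b$, so that $n=b^r$. We consider a single head whose query is a sum of one vector per digit. Queries and keys have norm at most one, the RoPE angles are arbitrary, and discrepancy is taken in the worst case. With $p$ planes, we prove that the discrepancy is $O(b^{2p+2}\log^2 n/n^2)$. For fixed $b$ and $1\ll p\ll r$, a construction shows that the optimum is $n^{-2+o(1)}$. For fixed $b$, the discrepancy stays polynomially small whenever $p=O(r)$, although $r$ planes give symbolic retrieval of $r$-letter names discrepancy $\Omega(1/r)$. With unlimited planes and $r\ge2$, the optimum is $\Theta(1/(r\log n))$.

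## 1 Introduction

Transformers can locate a token by where it is or by what it is. Mechanistic studies associate these abilities with *positional* and *symbolic* attention heads, and with different frequencies of Rotary Positional Encoding (RoPE) (Su et al., 2024; Barbero et al., 2024; Urrutia et al., 2025). Knowing the limits of each kind of head helps to anticipate which tasks will fail on long inputs.

Urrutia et al. (2026) make the comparison quantitative. They build a positional head for *Index*, which reads a number and fetches the letter at that offset. They also build a symbolic head for *Retrieval*, which fetches a token by name. Both use one RoPE plane and no activation function. The discrepancy of their Index head is at most $2\pi^2/n^2$, while that of an unrotated Retrieval head does not decay with length.

This bound concerns one construction. If every number has its own token, $p$ planes already achieve discrepancy $2n^{-2/p}/p$. But the model must then store a separate query for every offset. Urrutia et al. identify their finite vocabulary as a limitation and propose compositional vocabularies as a next step.

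We take that step within their architecture. A number is embedded by concatenating embeddings of its digits, and the query is a linear image of this embedding. In this setting the inverse-square rate holds, up to $n^{o(1)}$, for every head with far fewer planes than digits in a fixed base, however its angles are chosen. Appendix A discusses related work. Our contributions, all for a single head and worst-case discrepancy, are the following.

1. We show that each plane can improve the inverse-square bound by at most one digit: the discrepancy is $O(b^{2p+2}\log^2n/n^2)$. Only planes that *resonate* with the base count towards the exponent.

2. We construct heads with discrepancy $\Omega(n^{-2-2/(p-1)})$. The exponent $2$ is therefore optimal for fixed $b$ and $1\ll p\ll r$.

3. We show that, for fixed $b$, inverse-polylogarithmic discrepancy requires $\Omega(r^2/\log r)$ planes. Retrieval of $r$-letter names needs only $r$.

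4. We determine the optimum over all dimensions and angles. It is $\Theta(1/(r\log n))$, uniformly over $b,r\ge2$, and polylogarithmically many planes attain it.

## 2 Preliminaries

We write $[m]=\{0,\dots,m-1\}$ and $\mathrm e(x)=\cos x+\sqrt{-1}\sin x$. The letter $C$ denotes an absolute constant that may change between occurrences.

### 2.1 Number and letter tasks with compositional vocabularies

Fix integers $b\ge2$ and $r\ge1$, and let $n=b^r$. The digits of $s\in[n]$ are $s_0,\dots,s_{r-1}\in[b]$, where $s=\sum_i s_ib^i$. We use the one-hop versions of the tasks of Urrutia et al. (2026).

**Number task (Index).** The input is a target window of $n$ letters, from an alphabet with at least two elements, followed by a number $s\in[n]$. The answer is the letter at offset $s$. Offsets are counted backwards, and the last letter has offset $0$.

**Letter task (Retrieval).** Each token in the window carries a name in $[b]^r$, and the last token holds a queried name. The answer is the token carrying that name.

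### 2.2 Compositional heads and their discrepancy

A head with $p$ planes has real angles $\theta_1,\dots,\theta_p$. Zero and repeated angles are allowed. We identify $\mathbb R^{2p}$ with $\mathbb C^p$ and put
$$\langle x,y\rangle=\operatorname{Re}\sum_jx_j\overline{y_j},\qquad R=\operatorname{diag}(\mathrm e(\theta_1),\dots,\mathrm e(\theta_p)).$$
After orienting the planes and absorbing one rotation into the keys, the logit from the number $s$ to a letter $\sigma$ at offset $t$ is $\langle q(s),R^tk_\sigma\rangle$. We normalize so that $\|q(s)\|\le1$ and $\|k_\sigma\|\le1$. If all letters share one key, the head is purely positional on the window.

**Definition 2.1 (Compositional head).** A head is *compositional* if there are vectors $u_i(a)\in\mathbb C^p$ such that
$$q(s)=u_0(s_0)+\dots+u_{r-1}(s_{r-1})\qquad\text{for all }s\in[n].$$

These are exactly the queries obtained by applying a matrix $W^Q$ to concatenated one-hot digit embeddings. The case $r=1$ is the vocabulary of Urrutia et al. (2026).

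**Definition 2.2 (Discrepancy).** The discrepancy of a head on the number task is
$$\Delta=\min_{s\ne t,\ \sigma\ne\tau}\Big(\langle q(s),R^sk_\sigma\rangle-\langle q(s),R^tk_\tau\rangle\Big),$$
where $s,t\in[n]$. On the letter task, it is the smallest gap between the logit of a matching name and that of a different name.

Urrutia et al. take the largest gap over inputs. We take the smallest, because it governs correctness on all inputs. Always $\Delta\le2$.

**Remark 2.3 (Softmax).** Multiply the logits by $\beta>0$. Suppose that, on every input, the positions holding the correct letter receive at least $2/3$ of the attention. The input with $\sigma$ at offset $s$ and $\tau$ elsewhere then gives $\beta\Delta\ge\ln2$. Upper bounds on $\Delta$ are thus lower bounds on the product of query and key norms.

Conversely, take a head with a common key $k$ and $\Delta>0$, and add an unrotated plane. Use the query $(q(s),1)/\sqrt2$, the letter key $(k,1)/\sqrt2$, and the key $0$ for the number. The target now leads every other position, including the number itself, by $\Delta/2$. Hence $\beta=2\ln(2n)/\Delta$ gives it weight at least $2/3$.

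## 3 Results

### 3.1 Atomic numbers and symbolic names

We first record three standard constructions for comparison. The proof is in Appendix B.2.

**Proposition 3.1 (Baselines).**

(a) If $q(s)$ may be an arbitrary function of $s$, then $p$ planes achieve $\Delta\ge 2n^{-2/p}/p$ on the number task, and $n$ planes achieve $\Delta=1$.

(b) On the letter task, $r$ unrotated planes achieve discrepancy at least $8/(rb^2)$ at every input length. Both queries and keys are sums of one vector per letter of the name.

(c) Let $m_1,\dots,m_p\ge2$ be pairwise coprime with product at least $n$. Then $p$ planes achieve $\Delta\ge8/(p\max_jm_j^2)$ on the number task. The query is a sum of one vector per residue $s\bmod m_j$.

Parts (b) and (c) show that additivity alone causes little harm. The obstruction below comes from place-value notation.

### 3.2 Geometric mechanisms for indexing by digits

**Theorem 3.2 (Feasibility).** Let $b\ge2$, $r\ge1$ and $n=b^r$.

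(i) For every $p\ge2$, there is a purely positional compositional head with $p$ planes and
$$\Delta\ge \frac1{2000}\,n^{-2-2/(p-1)}.$$

(ii) There is a purely positional compositional head with at most $Cr^2\ln^3n$ planes and
$$\Delta\ge\frac1{6r\ln n}.$$

The proof is in Appendix B.3. The first head uses slow planes to approximate the parabola $2st-t^2$. This peaks at $t=s$ and is linear in $s$, hence additive in the digits. The second head counts the digits on which $s$ and $t$ agree. It reads the digits of the position $t$ from planes whose periods divide powers of $b$.

### 3.3 Robustness analysis with few planes

The second mechanism relies on angles tuned to the base. We show that some such tuning is necessary. The angles belonging to digit $i$ are
$$\Xi_i=\{\xi\in\mathbb R:\ b^{i+1}\xi\in2\pi\mathbb Z,\ \ b^i\xi\notin2\pi\mathbb Z\}.$$
These sets are disjoint, symmetric and $2\pi$-periodic. Put
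$$N=\lceil3\log_2n\rceil,\qquad M=\lfloor n/(N+1)\rfloor .$$

**Definition 3.3 (Resonance).** Digit $i$ is *resonant* if $b^{i+1}\le M/2$ and some angle $\theta_j$ is at distance less than $2\pi/M$ from $\Xi_i$. We write $\rho$ for the number of resonant digits.

The points of the sets $\Xi_i$ with $b^{i+1}\le M/2$ are at least $4\pi/M$ apart. Each plane therefore makes at most one digit resonant, so $\rho\le p$.

**Theorem 3.4 (Inverse-square bound).** Every compositional head satisfies
$$\Delta\ \le\ C\,b^{2\rho+2}\,\frac{\ln^2n}{n^2}\ \le\ C\,b^{2p+2}\,\frac{\ln^2n}{n^2}.$$

The proof is in Appendix B.4. The idea is to run a counter on the non-resonant digits. Each increment moves the peak of the logits, so it must increase their slope between the old and new peaks. Additivity lets us average this statement over all remaining digits. Without resonance, every increment, including those that carry, then increases *the same* average slope. There are many increments, but a bounded function has small average slope over a long interval.

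Because only $\rho$ matters, the argument also constrains wide heads whose angles are not tuned.

**Corollary 3.5 (Untuned angles).**

(a) Let $M\ge1$, and draw each angle uniformly from any interval of length at least $80\pi p/M$. With probability at least $0.9$, every compositional head with these angles has $\Delta\le Cb^4p^2\ln^2n/n^2$.

(b) Suppose that $b\le6$ and all angles lie in $[0,1]$, as in standard RoPE. Then every compositional head has $\Delta\le C\ln n/n$, whatever the number of planes.

### 3.4 Robustness analysis with many planes

Theorem 3.4 says nothing once every digit has a resonant plane. The next result covers that range.

**Theorem 3.6 (Cost of carries).** Consider a compositional head with $p$ planes and arbitrary angles.

(i) If $r\ge10$, then $\Delta\le28\,n^{-\min\{1/4,\ r/(32p)\}}$.

(ii) If $r\ge2$, then $\Delta\le 235/(r\ln n)$, for every $p$.

The proof is in Appendix B.5. At a carry into digit $i$, adjacent positions have different $i$-th digits. We show that this forces a trigonometric polynomial built from the head to change sign abruptly, and to keep each sign for $b^i$ steps. With few frequencies, the polynomial nearly repeats too soon, which gives (i). With any number of frequencies, the jump costs a factor of order $\ln b^i$ in norm. All digits draw on the same norm budget, which gives (ii).

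### 3.5 Impact on the separation between positional and symbolic mechanisms

Fix $b$ and let $r\to\infty$. The results above give the following bounds on the best possible discrepancy.

| Planes | Index, one token per number | Retrieval, $r$-letter names | Index, compositional head |
|---|---|---|---|
| $p\to\infty$, $p=o(r)$ | $n^{-o(1)}$ | no claim | $n^{-2+o(1)}$ |
| $p=Kr$, fixed integer $K\ge1$ | $\Omega(1/r)$ | $\Omega(1/r)$ | $O(n^{-1/(32K)})$ |
| unlimited | $\Theta(1)$ | $\Omega(1/r)$ | $\Theta(1/r^2)$ |

In the second row, Retrieval and Index use the same number of planes and the same kind of vocabulary. Their discrepancies differ by a factor exponential in $r$, for every choice of Index head. Theorem 3.6(i) also shows that reaching $\Delta\ge r^{-O(1)}$ requires $p=\Omega(r^2/\log r)$.

## 4 Limitations and Future Work

Our bounds concern the attention of one head with an additive query and with keys that depend only on the letter. They do not cover networks that first transform the digits nonlinearly or write position codes into the keys. For example, the queries $\mathrm e(2\pi s/b^j)$ used in Proposition 3.1(a) are *products* over digits, and they avoid the obstruction. We therefore make no claim about the cause of indexing failures in large language models.

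Three questions remain open. For fixed $b$, the number of planes needed for inverse-polylogarithmic discrepancy lies between $\Omega(r^2/\log r)$ and $O(r^5)$. For fixed $b$ and fixed $p\ge2$, the optimal exponent lies between $2$ and $2+2/(p-1)$. Finally, our proofs use offsets next to long carries, and we do not know the optimum when a head may fail on a small fraction of offsets.

## Appendix A. Related Work

**Positional and symbolic mechanisms.** The closest work is Urrutia et al. (2026), from which we take the tasks, the notion of discrepancy and the question about compositional vocabularies. It builds on the positional heads of Barbero et al. (2024) and Urrutia et al. (2025). Jerad et al. (2026) study how long a fixed-offset head keeps its score gap at finite precision. Strobl et al. (2025) observe that a second frequency greatly increases lookup margins. Wang et al. (2026) relate the frequencies a head needs to the window it must select. We know of no earlier discrepancy bound that uses additivity of the query in the digits of the offset.

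**Number representations.** Levy and Geva (2024) find digit-wise representations of numbers in language models. Zhou et al. (2025) embed numbers by phases whose periods are powers of ten, as in Proposition 3.1(a). Guo et al. (2026) use rotary planes with prime periods, as in Proposition 3.1(c). Brösamle and Eckstein (2026) recover binary position codes from RoPE inside a larger network, which is outside our single-head model.

**Techniques.** The parabola in Theorem 3.2(i) is a known lookup device (Barceló et al., 2024; Yang et al., 2024). The sampling of Fourier terms in Theorem 3.2(ii) follows Bruck and Smolensky (1992). Summing optimality inequalities around a cycle is cyclic monotonicity (Rockafellar, 1966). The counter in Theorem 3.4 is related to the classical proof that comparing numbers with a threshold gate needs exponential weights; see Håstad (1994). The kernel in Theorem 3.6(ii) is the one behind the logarithmic cost of triangular truncation (Kwapień and Pełczyński, 1970).

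## Appendix B. Proofs

We write $|\xi|_\circ$ for the distance from $\xi$ to $2\pi\mathbb Z$. Summing a geometric series gives
$$\Big|\frac1m\sum_{t\in[m]}\mathrm e(\xi t)\Big|\le\frac{\pi}{m|\xi|_\circ}.\tag{1}$$
A function of $s$ is *additive* if it is a sum of functions of single digits.

### B.1 Two basic lemmas

**Lemma B.1 (One key suffices).** If a head has discrepancy $\Delta$, there is a vector $k$ with $\|k\|\le1$ such that $F(s,t)=\langle q(s),R^tk\rangle$ satisfies
$$F(s,s)-F(s,t)\ge\Delta\qquad\text{for all distinct }s,t\in[n].\tag{2}$$

*Proof.* Take letters $\sigma\neq\tau$ and put $k=(k_\sigma+k_\tau)/2$. Average the inequalities of Definition 2.2 for $(\sigma,\tau)$ and $(\tau,\sigma)$. ∎

**Lemma B.2 (From trigonometric sums to heads).** Let
$$G(s,t)=\sum_{j=1}^p\operatorname{Re}\big(c_j(s)\mathrm e(\theta_jt)\big),$$
where each $c_j$ is additive, $|c_j(s)|\le\gamma_j$ and $\sum_j\gamma_j\le Z$. Then $G/Z$ is the logit function of a purely positional compositional head with $p$ planes.

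*Proof.* Put $k_j=\sqrt{\gamma_j/Z}$ and $q_j(s)=\overline{c_j(s)}/\sqrt{\gamma_jZ}$, or zero for both if $\gamma_j=0$. Both vectors have norm at most one, and $\langle q(s),R^tk\rangle=G(s,t)/Z$. ∎

### B.2 Proof of Proposition 3.1

If $m\ge2$ does not divide the integer $a$, then
$$1-\cos(2\pi a/m)\ge2\sin^2(\pi/m)\ge8/m^2.$$

For (a) and (c), put $q_j(s)=\mathrm e(\theta_js)/\sqrt p$ and $k_j=1/\sqrt p$. The gap between offsets $s$ and $t$ is $\frac1p\sum_j(1-\cos\theta_j(t-s))$.

For (a), let $B=\lceil n^{1/p}\rceil\le2n^{1/p}$ and $\theta_j=2\pi/B^j$. The least $j$ with $B^j\nmid t-s$ contributes at least $8/(pB^2)$. If instead we use all $n$ angles $2\pi j/n$, the logit is $\mathbf 1[t=s]$.

For (c), take $\theta_j=2\pi/m_j$. Some $m_j$ does not divide $t-s$, and that plane contributes at least $8/(pm_j^2)$.

For (b), use $(\mathrm e(2\pi x_i/b)/\sqrt r)_{i\in[r]}$ as both the query and the key of the name $x$. A match has logit $1$, and each differing letter lowers it by at least $8/(rb^2)$. ∎

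### B.3 Proof of Theorem 3.2

#### B.3.1 The parabolic head

**Requirements.** Let $\eta=n^{-1/(p-1)}/18$ and $\varphi_t=\eta t/n\in[0,\eta]$. Write
$$\arcsin z=\sum_m\alpha_mz^m,\qquad(\arcsin z)^2=\sum_m\alpha'_mz^m.$$
The coefficients are nonnegative, with sums $\pi/2$ and $\pi^2/4$. Hence $\sum_m(2\eta\alpha_m+\alpha'_m)\le3$.

**Logit computation.** Define
$$G(s,t)=\sum_{m\le p}(2\varphi_s\alpha_m-\alpha'_m)\sin^m\varphi_t .$$
This is affine in $s$, so it is additive. Each $\sin^m\varphi$ has the form $\sum_{j=0}^m\operatorname{Re}(w_j\mathrm e(j\varphi))$ with $\sum_j|w_j|\le1$. The terms with $j=0$ do not depend on $t$ and can be dropped without changing any gap. Lemma B.2 then applies with $\theta_j=j\eta/n$ and $Z=3$.

**Discrepancy computation.** Without truncation, the series would equal $\varphi_s^2-(\varphi_s-\varphi_t)^2$. As a function of $\varphi_t\in[0,\eta]$, the omitted tail has derivative of modulus at most
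$$\sum_{m>p}(2\eta\alpha_m+\alpha'_m)\,m\eta^{m-1}\le3(p+1)\eta^p\le\frac{\eta}{2n}.$$
The last step uses $18^{p-1}\ge6(p+1)$. For $s\neq t$, put $x=|\varphi_s-\varphi_t|\ge\eta/n$. Then
$$G(s,s)-G(s,t)\ge x^2-\frac{\eta x}{2n}\ge\frac{\eta^2}{2n^2}.$$
Dividing by $Z=3$ gives $\Delta\ge n^{-2-2/(p-1)}/1944$. ∎

#### B.3.2 The digit-matching head

**Logit computation.** Let $G(s,t)=\sum_i\mathbf 1[t_i=s_i]$, so that $G(s,s)-G(s,t)\ge1$ for $s\ne t$. The $i$-th term is $f_i(t-s_ib^i)$, where $f_i$ is the indicator of $[b^i]$ modulo $L=b^{i+1}$.

The constant Fourier coefficient of $f_i$ is $1/b$. By (1), its $m$-th coefficient has modulus at most $1/(2|m|)$ for $0<|m|\le L/2$. These moduli sum to at most $1+\ln L\le3\ln n$. Therefore
$$G(s,t)=\sum_\nu\operatorname{Re}\big(c_\nu(s)\mathrm e(\theta_\nu t)\big),$$
where each $c_\nu$ depends on one digit and has constant modulus $\gamma_\nu$. Moreover $Z:=\sum_\nu\gamma_\nu\le3r\ln n$.

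**Selecting the planes.** Draw $p=\lceil32Z^2\ln(4n^2)\rceil$ indices independently, with probabilities $\gamma_\nu/Z$. Let $\widetilde G$ be the average of the corresponding functions $(Z/\gamma_\nu)\operatorname{Re}(c_\nu(s)\mathrm e(\theta_\nu t))$. Each has mean $G(s,t)$ and takes values in $[-Z,Z]$. Hoeffding's inequality gives
$$\Pr\big[|\widetilde G(s,t)-G(s,t)|>1/4\big]\le2\exp\Big(-\frac{p}{32Z^2}\Big)\le\frac1{2n^2}.$$

**Conclusion.** Some outcome has error at most $1/4$ on all $n^2$ pairs. Its gaps are at least $1/2$, and Lemma B.2 gives $\Delta\ge1/(2Z)\ge1/(6r\ln n)$. ∎

### B.4 Proofs of Theorem 3.4 and Corollary 3.5

**Requirements.** Take $k$ and $F$ from Lemma B.1. If $M<2$, then $n$ is bounded and the theorem follows from $\Delta\le2$. So assume $M\ge2$, which gives $1/M\le C\ln n/n$.

Let $\ell$ be the largest integer with $b^\ell\le M/2$. Let $I\subseteq[\ell]$ be the set of non-resonant digits below $\ell$, and put $J=|I|=\ell-\rho$. If $J=0$, then $b^{2\rho+2}>M^2/4$, and the theorem again follows from $\Delta\le2$. So assume $J\ge1$ and put $i_0=\min I$. Note that $i_0\le\rho$.

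**The counter.** List the numbers whose nonzero digits all lie in $I$ as
$$0=x_0<x_1<\dots<x_{b^J-1}.$$
For $0\le z\le b^J-2$, put
$$h_z=x_{z+1}-x_z,\qquad g_z=q(x_{z+1})-q(x_z).$$
Step $z$ increments one digit $i\in I$ and resets the lower digits in $I$ from $b-1$ to $0$. Its length $h_z$ depends only on $i$ and lies between $1$ and $b^i$. The set $\mathcal H$ of distinct step lengths therefore satisfies $\sum_{h\in\mathcal H}h<b^\ell$.

Exactly $(b-1)b^{J-1}$ steps increment digit $i_0$, and they have length $b^{i_0}$. Hence
$$\sum_z\frac1{h_z}\ge\frac12\,b^{J-i_0}.\tag{3}$$

**One step of the counter.** Let $\chi_z(t)=b^J$ if $t$ agrees with $x_z$ on all digits in $I$, and $\chi_z(t)=0$ otherwise. Suppose $t\in[n]$ and $\chi_z(t)\ne0$. Then $t'=t+h_z$ agrees with $x_{z+1}$ on $I$ and with $t$ elsewhere. So $t'\in[n]$, and additivity gives $q(t')-q(t)=g_z$. Adding (2) for $(t,t')$ and for $(t',t)$ yields
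$$\langle g_z,(R^{h_z}-1)R^tk\rangle\ge2\Delta.\tag{4}$$

**The spectrum of $\chi_z$.** The function $\chi_z$ is nonnegative, has period $b^\ell$ and has mean one. Its Fourier coefficients thus have modulus at most one.

Each nonzero frequency $\xi\in(2\pi/b^\ell)\mathbb Z\cap[0,2\pi)$ lies in exactly one $\Xi_i$ with $i<\ell$. If $i\notin I$, then $\chi_z$ does not depend on digit $i$. The coefficient at $\xi$ then contains the factor $\sum_{a\in[b]}\mathrm e(-\xi b^ia)$, which is zero. Consequently
$$\chi_z(t)=1+\sum_\xi c_\xi\,\mathrm e(\xi t),\qquad|c_\xi|\le1,$$
where the sum has fewer than $b^\ell$ terms, all with $\xi\in\bigcup_{i\in I}\Xi_i$.

Each such $\xi$ satisfies $|\xi|_\circ\ge2\pi/b^\ell\ge2\pi/M$. Since the digits in $I$ are not resonant, it also satisfies $|\theta_j+\xi|_\circ\ge2\pi/M$ for every $j$.

**Averaging.** Let $T_z$ be a sum of independent random variables: $N$ that are uniform on $[M]$, and one that is uniform on $[h]$ for each $h\in\mathcal H\setminus\{h_z\}$. Then
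$$0\le T_z<NM+b^\ell\le n.$$
By (1), $|\mathbb E\,\mathrm e(\xi T_z)|\le2^{-N}\le n^{-3}$ whenever $|\xi|_\circ\ge2\pi/M$. The expansion of $\chi_z$ now gives
$$|\mathbb E\chi_z(T_z)-1|\le n^{-2},\qquad\big\|\mathbb E[\chi_z(T_z)R^{T_z}]-\mathbb E R^{T_z}\big\|\le n^{-2}.$$
Multiply (4) by $\chi_z(t)$ and average over $t=T_z$. Since $\|g_z\|$, $\|R^{h_z}-1\|$ and $|\Delta|$ are all at most $2$, we obtain
$$\langle g_z,(R^{h_z}-1)\,\mathbb ER^{T_z}\,k\rangle\ge2\Delta-8n^{-2}.\tag{5}$$

**A common slope.** Let $A_h=\frac1h\sum_{t\in[h]}R^t$. These operators commute, have norm at most one, and satisfy $R^h-1=h(R-1)A_h$. By the choice of $T_z$,
$$(R^{h_z}-1)\,\mathbb ER^{T_z}\,k=h_z\,y,\qquad\text{where}\quad y=(R-1)A_M^N\Big(\prod_{h\in\mathcal H}A_h\Big)k.$$
The vector $y$ does not depend on $z$. Its norm is at most $\|(R-1)A_M\|\le2/M$.

**Conclusion.** Suppose $\Delta>4n^{-2}$. Divide (5) by $h_z$ and sum over $z$. The vectors $g_z$ telescope, so by (3),
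$$\frac4M\ge\langle q(x_{b^J-1})-q(0),y\rangle\ge(\Delta-4n^{-2})\,b^{J-i_0}.$$
Whether or not $\Delta>4n^{-2}$, it follows that
$$\Delta\le\frac4{n^2}+\frac{4\,b^{i_0-J}}M.\tag{6}$$
Finally, $i_0-J\le2\rho-\ell$ and $b^{-\ell}<2b/M$. Thus $\Delta\le4/n^2+8b^{2\rho+1}/M^2$, which proves Theorem 3.4. ∎

**Proof of Corollary 3.5(a).** If $M<40p$, the claim follows from $\Delta\le2$. Otherwise let $m\ge0$ be the largest integer with $b^m\le M/(40p)$. Consider an angle that is uniform on an interval of length $\lambda\ge80\pi p/M$. It falls within $2\pi/M$ of $(2\pi/b^m)\mathbb Z$ with probability at most
$$\frac{4\pi}{M\lambda}\Big(\frac{\lambda b^m}{2\pi}+1\Big)\le\frac1{10p}.$$
With probability at least $0.9$, no digit below $m$ is therefore resonant. In that event $b^\rho\le b^{\ell-m}\le20bp$, and Theorem 3.4 applies. ∎

**Proof of Corollary 3.5(b).** The distance from $[0,1]$ to $\Xi_0$ is at least $\pi/3-1>0$. Once $n$ exceeds an absolute constant, digit $0$ belongs to $I$. Then $i_0=0$ and $J\ge1$, and (6) gives the claim. Smaller $n$ are covered by $\Delta\le2$. ∎

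### B.5 Proof of Theorem 3.6

**Requirements.** Assume $\Delta>0$, and take $k$ and $F$ from Lemma B.1. Below, $\mathbb E_a$ denotes the average over $a\in[b]$.

For $0\le i\le r$, let $P_i$ be the average of $R^{wb^i}$ over $w\in[b^{r-i}]$. Then $P_r=1$ and $P_i=\mathbb E_aR^{ab^i}P_{i+1}$. For $i\in[r]$, define
$$d_i(a)=u_i(a)-u_i((a-1)\bmod b),\qquad v_i(a)=R^{ab^i}P_{i+1}k-P_ik,$$
$$Y_i(x)=\mathbb E_a\langle d_i(a),R^xv_i(a)\rangle=\mathbb E_a\langle d_i(a),R^{x+ab^i}P_{i+1}k\rangle .$$
The two expressions for $Y_i$ agree because $\sum_ad_i(a)=0$. Also $\|d_i(a)\|\le2$, since $d_i(a)$ is a difference of two queries.

**Lemma B.3 (A carry forces a jump).** For every $i\in[r]$,
$$Y_i(x)\ge\Delta\quad(0\le x<b^i),\qquad Y_i(x)\le-\Delta+4b^{i-r}\quad(-b^i\le x<0).$$
Moreover, $\sum_i\mathbb E_a\|d_i(a)\|^2\le4$ and $\sum_i\mathbb E_a\|v_i(a)\|^2\le1$.

*Proof.* Fix $x\in[b^i]$ and $w\in[b^{r-i-1}]$. Put $t(a)=x+ab^i+wb^{i+1}$ for $a\in[b]$, and set $t(-1)=t(b-1)$. Then $q(t(a))-q(t(a-1))=d_i(a)$.

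Average (2) around the cycle of pairs $(t(a-1),t(a))$, and then around the reversed cycle. After reindexing the terms $F(t,t)$, this gives
$$\mathbb E_a\langle d_i(a),R^{t(a)}k\rangle\ge\Delta,\qquad\mathbb E_a\langle d_i(a),R^{t(a-1)}k\rangle\le-\Delta.$$
Averaging the first inequality over $w$ gives $Y_i(x)\ge\Delta$.

In the second, $t(a-1)=t(a)-b^i$ unless $a=0$, where there is an extra shift by $b^{i+1}$. After averaging over $w$, its left side therefore differs from $Y_i(x-b^i)$ by at most
$$\frac2b\,\big\|(R^{b^{i+1}}-1)P_{i+1}\big\|=\frac2b\cdot\frac{\|R^n-1\|}{b^{r-i-1}}\le4b^{i-r}.$$

For uniform $s$, the digits are independent. The variances of the vectors $u_i(s_i)$ thus add up to the variance of $q(s)$, which is at most one. Each $\mathbb E_a\|d_i(a)\|^2$ is at most four times the variance of $u_i(s_i)$, which gives the first norm bound. For the second,
$$\mathbb E_a\|v_i(a)\|^2=\|P_{i+1}k\|^2-\|P_ik\|^2,$$
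and the sum over $i$ telescopes. ∎

#### B.5.1 A limited number of planes

**Choosing a digit.** Consider the digits $i$ with $r/4\le i\le r/2-1$. For $r\ge10$ there are at least $(r-5)/4\ge r/8$ of them.

Let $\delta=\pi n^{-3/4}$. Call plane $j$ *attached* to such a digit $i$ if $\theta_j$ is at distance less than $\delta$ from $\Xi_i$. The points of these sets $\Xi_i$ are at least $2\pi n^{-1/2}\ge2\delta$ apart, so each plane is attached to at most one digit. Fix a digit $i$ with $p'\le8p/r$ attached planes.

**Unattached planes.** The $j$-th coordinate of $v_i(a)$ is $\mu_j(a)k_j$, where
$$\mu_j(a)=(P_{i+1})_{jj}\,\big(\mathrm e(ab^i\theta_j)-\mathbb E_{a'}\mathrm e(a'b^i\theta_j)\big).$$
The first factor has modulus at most $1$. The second has modulus at most $\min\{2,\ b|b^i\theta_j|_\circ\}$. If plane $j$ is not attached to $i$, there are two cases.

- The angle $\theta_j$ is at distance at least $\delta$ from $(2\pi/b^{i+1})\mathbb Z$. Then (1) bounds the first factor by $\pi/(n\delta)=n^{-1/4}$.
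- The angle $\theta_j$ is within $\delta$ of $(2\pi/b^i)\mathbb Z$. Then the second factor is at most $b^{i+1}\delta\le\pi n^{-1/4}$.

In both cases $|\mu_j(a)|\le\pi n^{-1/4}$.

**Attached planes.** Let $Q=\lfloor n^{r/(32p)}\rfloor\ge\frac12n^{r/(32p)}$. Dirichlet's simultaneous approximation theorem gives an integer $1\le x\le Q^{p'}$ with $|x\theta_j|_\circ\le2\pi/Q$ for all attached planes. If $p'=0$, take $x=1$. In either case $x\le n^{1/4}\le b^i$.

**Conclusion.** Lemma B.3 and the two estimates above give
$$2\Delta-4n^{-1/2}\le Y_i(x-1)-Y_i(-1)\le2\max_a\|(R^x-1)v_i(a)\|\le2\max\Big\{\frac{4\pi}Q,\ 2\pi n^{-1/4}\Big\}.$$
Since $8\pi+2<28$, this proves (i). ∎

#### B.5.2 An unlimited number of planes

**A bounded kernel.** For $L\ge1$, let
$$H_L=\sum_{x=-L}^{L-1}\frac{R^x}{2x+1}.$$
Its eigenvalues have modulus $2|S(\theta_j/2)|$, where
$$S(\alpha)=\sum_{x\in[L]}\frac{\sin((2x+1)\alpha)}{2x+1}.$$
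By symmetry, it suffices to bound $S$ for $0<\alpha\le\pi/2$. The terms with $2x+1\le1/\alpha$ contribute at most $1$ in modulus. For the other terms, use
$$\sum_{x\in[m]}\sin((2x+1)\alpha)=\frac{\sin^2(m\alpha)}{\sin\alpha}\in\Big[0,\frac1{\sin\alpha}\Big].$$
Summation by parts bounds their total by $\alpha/\sin\alpha\le\pi/2$. Hence $\|H_L\|\le6$.

**Testing the jump.** Put $\lambda_i=\sum_{x\in[b^i]}1/(2x+1)$, so that $\frac i2\ln b\le\lambda_i\le1+\ln n$. By Lemma B.3,
$$\lambda_i(2\Delta-4b^{i-r})\le\sum_{x=-b^i}^{b^i-1}\frac{Y_i(x)}{2x+1}=\mathbb E_a\langle d_i(a),H_{b^i}v_i(a)\rangle\le6\,\mathbb E_a\big[\|d_i(a)\|\,\|v_i(a)\|\big].$$

**Conclusion.** Sum over $1\le i\le m:=\lfloor r/2\rfloor$. By Cauchy–Schwarz and the norm bounds in Lemma B.3, the right sides add up to at most $12$. Therefore
$$2\Delta\sum_{i=1}^m\lambda_i\le12+\frac{8(1+\ln n)}{\sqrt n}\le22.$$
For $r\ge2$ we have $m(m+1)\ge3r^2/16$, so
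$$\sum_{i=1}^m\lambda_i\ge\frac{m(m+1)}4\ln b\ge\frac3{64}\,r\ln n.$$
It follows that $\Delta\le235/(r\ln n)$, which proves (ii). ∎
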